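# Global Minimum and Exact Recovery Threshold for Concave-Penalized Regression with Quadratic Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for weakly convex–concave penalized least squares with quadratic measurements concern one local minimizer near the signal. We ask when such a minimizer is global, and what replaces it when it is not. For Gaussian symmetric designs with $n\sim2\delta s\ln(d/s)$ and $s=o(d)$, we express the limit of the global minimum through a deterministic control problem. This gives, for every penalty shape, an exact constant $\delta^\star$. Above it, suitably tuned global minimizers recover the signal; below it, no tuning makes them consistent. For the LASSO and a signal with equal magnitudes, a good local minimizer exists once $\delta>1/2$, but $\delta^\star=1$. In between, the global minimizer has the correct norm, is asymptotically orthogonal to the signal, and concentrates on $o(s)$ coordinates. We also show that concavity can raise the threshold, and that two penalties with the same large concavity can have thresholds differing by a factor close to two.

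*Keywords:* Quadratic measurements, Nonconvex regularization, Global minimizer, Phase transition, Optimal control.

## 1 Introduction

Quadratic measurements occur in phase retrieval, distance geometry and the monitoring of power networks. When the signal is sparse, a common estimator adds a separable penalty to the least squares loss. Since this loss is quartic, the problem is nonconvex even for the LASSO.

We consider the model
$$y_i=\beta^{\star\top}Z_i\beta^\star+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $Z_i\in\mathbb R^{d\times d}$ is symmetric and $\beta^\star$ has $s$ nonzero entries. The objective is
$$F(\beta)=\frac1{4n}\sum_{i=1}^n(\beta^\top Z_i\beta-y_i)^2+\lambda P(\beta),\qquad P(\beta)=\sum_{j=1}^dp(|\beta_j|).\tag{2}$$

Fan et al. (2018) studied (2) with $\ell_q$ penalties. Fan, Yang, Zhang and Wang (2026) treated weakly convex–concave penalties (WCCP). Under design conditions and $s=O(n^{1/4})$, they showed that some local minimizer is accurate and selects no false variable. They also ranked penalties by a standardized concavity $\kappa$ and found in simulations that larger $\kappa$ tends to help. Their theorem does not compare the good local minimizer with distant points. This leaves a basic question: **for a given penalty, how many measurements make the objective prefer the true signal, and what does it prefer with fewer?**

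The results we know for quadratic models determine sample sizes for such estimators only up to constants. They include error bounds for empirical risk minimizers (Chen and Ng, 2022), guarantees for phaseless $\ell_1$ minimization (Gao et al., 2016), and analyses of iterative methods (Chen, Ng and Liu, 2025; Wen et al., 2025). For linear measurements, the $\ell_1$ threshold is asymptotic to $2s\ln(d/s)$ (Donoho and Tanner, 2009). Concave penalties in that setting have been studied through bounds (Wang et al., 2011; Stojnic, 2013) and replica calculations (Morita et al., 2026). Chen, Lai and Maleki (2025) found amplitude-dependent thresholds for phase-only measurements, where the recovery program is convex.

We obtain three results for Gaussian designs. The first is a formula for the limit of the global minimum of (2), which allows noise as large as the signal. The second is the exact recovery threshold of every WCCP shape. The third is a comparison of the usual penalties, with a description of the LASSO estimate below its threshold. The quadratic model has a mechanism that the linear model lacks: a few very large coordinates cost almost no penalty, yet they amplify the effect of all other coordinates.

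Section 2 states the general results. Section 3 describes the greedy construction behind them, and Section 4 compares penalties. All proofs are in Appendices A–C.

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_l$ for the standard basis vectors, $\Gamma=\operatorname{supp}(\beta^\star)$ and $L=\ln(d/s)$. Put
$$\operatorname{dist}(\beta)=\min_\pm\|\beta\pm\beta^\star\|,\qquad r(\beta)=n^{-1/2}(\beta^\top Z_i\beta-y_i)_{i\le n},\qquad R(\beta)=\|r(\beta)\|/s.$$
An *interpolant* is a vector with $r(\beta)=0$. Let $f(\beta)=r(\beta)/\|r(\beta)\|$, or a fixed unit vector if $r(\beta)=0$. The abbreviation w.h.p. means with probability tending to one. Constants $c,C>0$ do not depend on $(n,s,d)$ and may change between occurrences.

## 2 Asymptotic Statistical Results

The following assumptions hold throughout.

**Assumption 1.** The function $p$ is fixed, concave and nondecreasing on $[0,\infty)$, with $p(0)=0$ and $p'(0+)=1$. For some $\kappa\ge0$, the function $p(t)+\kappa t^2/2$ is convex.

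Thus $p$ is continuously differentiable. The penalty $\lambda p$ is a WCCP whose standardized concavity $\kappa$ stays fixed as $\lambda$ varies.

**Example 1.** The LASSO has $p(t)=t$ and $\kappa=0$.

**Example 2.** The usual concave penalties have the form $p(t)=p_1(\kappa t)/\kappa$ with the following shapes.

| Penalty | Shape |
|---|---|
| MCP | $p_1'(t)=(1-t)_+$ |
| SCAD | $p_1'(t)=\min\{1,(b-t)_+\}$, with $b>1$ fixed |
| TL1 | $p_1(t)=2t/(2+t)$ |
| EXP | $p_1(t)=1-e^{-t}$ |
| LOG | $p_1(t)=\ln(1+t)$ |

**Assumption 2.** We have $s\to\infty$, $d/s\to\infty$ and $n/(2sL)\to\delta\in(0,\infty)$. The magnitudes $|\beta_j^\star|$, $j\in\Gamma$, lie in $[c_1,c_2]\subset(0,\infty)$. Their empirical distribution converges to the law of a random variable $B$. We put $M=\mathbb EB^2$.

**Assumption 3.** We have $Z_i=(G_i+G_i^\top)/2$, where all entries of $G_1,\dots,G_n$ are independent $N(0,1)$. The noise is deterministic, and $\sigma_n=\|\varepsilon\|/\sqrt n$ satisfies $\sigma_n/s\to\sigma\in[0,\infty)$.

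Random noise independent of the design is covered by conditioning. The responses have order $s$, so noise of bounded variance corresponds to $\sigma=0$. The design law is invariant under coordinate sign changes, so we take $\beta^\star\ge0$.

We now define the limiting problem. A *plan* $\pi=(X,v_1,u,a)$ consists of:

- a square-integrable random variable $X$, jointly distributed with $B$;
- a number $v_1\ge v_0:=\mathbb EX^2$;
- a piecewise continuous function $u:[v_0,v_1]\to[0,\infty)$, with finite one-sided limits;
- a number $a\ge0$.

Its trajectory $Y$ solves
$$Y'(v)=2v-2u(v)\sqrt{2vY(v)/\delta},\qquad Y(v_0)=Y_X:=v_0^2-2(\mathbb EXB)^2+M^2+\sigma^2.\tag{3}$$
The right side is continuous and nonincreasing in $Y$. Hence the solution exists, is unique, and obeys the comparison principle. It is positive for $v>v_0$.

Let $\phi(u)=u^2p(1/u)$ and $\phi(0)=0$. The cost, residual and squared error of a plan are
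$$\begin{aligned}
\mathsf C(\pi)&=\mathbb Ep(|X|)+\int_{v_0}^{v_1}\phi(u(v))\,dv+a,\\
\mathsf R(\pi)&=\Big(\sqrt{Y(v_1)}-a\sqrt{2v_1/\delta}\Big)_+,\\
\mathsf E(\pi)&=v_1-2|\mathbb EXB|+M.
\end{aligned}$$

Here $X$ describes the entries of a candidate $\beta$ on $\Gamma$. False coordinates are then added in turn. When $\|\beta\|^2/s$ has reached $v$, the new entries have magnitude $1/u(v)$, and $R(\beta)^2$ is close to $Y(v)$. The value $u=0$ represents a few very large entries. The number $a$ represents $\ell_1$ mass spread over very small entries.

A plan is *exact* if $\mathsf R(\pi)=0$. Define
$$\mathcal V(\delta)=\inf\{\mathsf C(\pi):\pi\text{ is exact}\}.$$

**Theorem 1.** *W.h.p., $F$ attains its minimum for every $\lambda>0$. Moreover:*

*(i) $s^{-1}\min\{P(\beta):r(\beta)=0\}\to\mathcal V(\delta)$ in probability.*

*(ii) If $\lambda/s\to\ell\in(0,\infty)$, then in probability*
$$s^{-2}\min_\beta F(\beta)\longrightarrow\inf_\pi\Big\{\tfrac14\mathsf R(\pi)^2+\ell\,\mathsf C(\pi)\Big\}.$$
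*For each $\eta>0$, w.h.p. every global minimizer $\hat\beta$ satisfies $|\operatorname{dist}(\hat\beta)^2/s-\mathsf E(\pi)|\le\eta$ for some plan whose value is within $\eta$ of this infimum.*

For $\sigma=0$, define
$$\delta^\star=\sup\{\delta:\mathcal V(\delta)<\mathbb Ep(B)\},\qquad
\delta_{\rm loc}=\mathbb Ep'(B)^2-\frac{\{\mathbb EBp'(B)\}^2}{2M}.$$

**Theorem 2.** *Let $\sigma=0$ and $\tau=\lambda+\sigma_n^2/\lambda$. Then $0<\delta^\star<\infty$ and $\delta_{\rm loc}\le\delta^\star$. There are $c,C>0$ such that the following statements hold w.h.p., simultaneously in $\lambda>0$.*

*(i) If $\delta>\delta_{\rm loc}$ and $\tau\le cs$, then $F$ has a local minimizer $\beta$ with $\operatorname{dist}(\beta)\le C\tau/\sqrt s$.*

*(ii) If $\delta>\delta^\star$ and $\tau\le cs$, then every global minimizer satisfies this bound. If $\delta>\delta^\star$ and $\varepsilon=0$, the only interpolants of minimum penalty are $\pm\beta^\star$.*

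*(iii) If $\delta<\delta^\star$, then for every $\lambda>0$, every global minimizer satisfies $\operatorname{dist}(\hat\beta)\ge c\|\beta^\star\|$.*

**Remark 1.** For $\lambda\asymp\sigma_n$, the bound in (ii) has order $\sigma_n\sqrt{\ln(d/s)/n}$. Part (iii) covers data-dependent tuning, because it holds for all $\lambda$ at once.

**Remark 2.** If $p'(c_1)=0$, as for MCP and SCAD in their unbiased range, then $\delta_{\rm loc}=0$. A good local minimizer then exists for every $\delta>0$, but it is not global when $\delta<\delta^\star$.

## 3 Greedy Algorithm

Theorem 1 follows from a correspondence between plans and vectors. One direction is constructive. The procedure below is a proof device, and it uses knowledge of the signal.

**Algorithm 1.** The input is a variable $X$, points $v_0=w_0<\dots<w_J=v_1$, and positive numbers $u_1,\dots,u_J$.

1. Fix disjoint sets $T_0,\dots,T_J\subset\Gamma^c$ with $|T_0|=\lfloor d/4\rfloor$ and $|T_j|=\lfloor d/(2J)\rfloor$ for $j\ge1$. The set $T_0$ is reserved for a final correction.
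2. Start from a deterministic vector $\beta=x$, supported on $\Gamma$, such that
$$s^{-1}\big(\|x\|^2,\langle x,\beta^\star\rangle,P(x)\big)\to\big(\mathbb EX^2,\mathbb EXB,\mathbb Ep(|X|)\big).$$
3. For $j=1,\dots,J$, select the $\lceil su_j^2(w_j-w_{j-1})\rceil$ indices $l\in T_j$ with the smallest scores $\langle f(\beta),\partial r(\beta)/\partial\beta_l\rangle$, breaking ties by index. Set these coordinates of $\beta$ to $1/u_j$.

Successive selection from fresh blocks is the idea behind the sparse regression encoder of Venkataramanan et al. (2014). Orthogonal increments were used for random polynomial equations by Montanari and Subag (2023).

**Proposition 1.** *For every plan $\pi$ and $\eta>0$, w.h.p. there is a vector $\beta$ with $P(\beta)/s\le\mathsf C(\pi)+\eta$ and $R(\beta)\le\mathsf R(\pi)+\eta$. If $\pi$ is exact, $\beta$ can be taken to be an interpolant.*

The converse says that exhaustive search over the false coordinates does no better.

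**Proposition 2.** *Fix $K,\eta>0$. W.h.p., for every $\beta$ with $P(\beta)\le Ks$ and $R(\beta)\le K$, there is a plan satisfying*
$$\mathsf C(\pi)\le P(\beta)/s+\eta,\qquad \mathsf R(\pi)\le R(\beta)+\eta,$$
$$|\mathbb EXB-\langle\beta,\beta^\star\rangle/s|\le\eta,\qquad|v_1-\|\beta\|^2/s|\le\eta.$$

Its proof applies a union bound to every initial segment of the sorted false coordinates, as is done for generalized random energy models (Bovier and Kurkova, 2004). These bounds permit a vector to use weak correlations early and exceptionally strong ones later. Concavity of $p$ implies that this exchange never lowers the cost.

## 4 Comparison of Penalties

In this section $\sigma=0$.

### 4.1 The LASSO

**Theorem 3.** *Let $p(t)=t$.*

*(i) With the convention $0/0=0$,*
$$\delta^\star=\sup_{X,\ v\ge\mathbb EX^2}\frac{2v\,(\mathbb EB-\mathbb E|X|)_+^2}{v^2-2(\mathbb EXB)^2+M^2}\in[2/3,1].$$
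*If $B\equiv1$, then $\delta_{\rm loc}=1/2$, $\delta^\star=1$ and $\mathcal V(\delta)=\min(1,\sqrt\delta)$.*

*(ii) Let $B\equiv1$, $\delta<1$ and $0<\lambda=o(s)$. For every fixed $T$, global minimizers satisfy, in probability,*
$$\frac{\|\hat\beta\|^2}{s}\to1,\qquad\frac{\langle\hat\beta,\beta^\star\rangle}{s}\to0,\qquad\frac1s\sum_j\hat\beta_j^2\,\mathbf 1\{|\hat\beta_j|\le T\}\to0.$$

For equal magnitudes and $\tau=o(s)$, the relative error therefore jumps from $\sqrt2$ to $0$ at $\delta=1$. Below this point, almost all of $\|\hat\beta\|^2$ lies on $o(s)$ coordinates, each far larger than any true coefficient.

### 4.2 Concave penalties

**Theorem 4.**

*(i) For MCP, writing $S=v^2-(\mathbb EX^2)^2$,*
$$\mathcal V(\delta)=\inf_{X,\ v\ge\mathbb EX^2,\ \gamma>0}\Big\{\mathbb Ep(|X|)+\frac{\delta}{2\kappa}\Big[\frac{\gamma Y_X}{1+\gamma S}+\ln(1+\gamma S)\Big]+\frac{\kappa}{4v\gamma}\Big\}.$$

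*(ii) Let $B\equiv1$. If $p(t)=t$ on $[0,1]$ and $p$ is not linear, then $\delta^\star>1$. In particular, SCAD with $0<\kappa\le b-1$ needs strictly more measurements than the LASSO.*

*(iii) For every law of $B$, as $\kappa\to\infty$,*
$$\delta^\star\sim\frac1{2\ln\kappa}\ \text{ for MCP, SCAD, TL1 and EXP},\qquad\delta^\star\sim\frac1{\ln\kappa}\ \text{ for LOG}.$$

### 4.3 Discussion

Concavity lowers the penalty of the true signal, but it also lowers the penalty of competitors with large false entries. Theorem 4 shows that either effect can dominate, and that $\kappa$ alone does not determine the threshold.

These results concern full-rank Gaussian designs, fixed penalty shapes and sublinear sparsity. They do not assert exact support recovery under noise, or that an efficient algorithm finds the global minimizer. The condition $\delta>\delta_{\rm loc}$ is proved only to be sufficient for a good local minimizer, whereas $\delta^\star$ is sharp in both directions.

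## Appendix A. Proofs of Theorems 1 and 2

This appendix uses Propositions 1 and 2. Their proofs in Appendix B need only Lemmas 1 and 2 from here.

Put $\mathcal A(H)=n^{-1/2}(\langle Z_i,H\rangle)_{i\le n}$. For symmetric $H$, this vector has law $N(0,\|H\|_F^2I_n/n)$, and orthogonal symmetric matrices have independent images. Let
$$\mathcal B(x,z)=\mathcal A(xz^\top),\qquad\|x\|_\circ=\|x\|+\|x\|_1/\sqrt s.$$
Then $r(x)-r(z)=\mathcal B(x+z,x-z)$. We use the bound $\binom dk\le e^{kL}s^k/k!\le e^{kL+s}$.

Since $p(t)/t$ is nonincreasing, $\phi(u)/u$ is nondecreasing and
$$\phi(u)\le u\le1+\phi(u)/p(1).\tag{4}$$
Write $\mathsf W(\pi)=a+\int\phi(u)\,dv$ for the cost of the false coordinates.

**Lemma 1.** *W.h.p., $\|\mathcal B(x,z)\|\le C\|x\|_\circ\|z\|_\circ$ for all $x,z$. For each $K$ there is $K'$ such that, w.h.p., $P(\beta)\le Ks$ implies $\|\beta\|_\circ^2\le K's\{1+R(\beta)\}$.*

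*Proof.* For unit vectors $x,z$, the variable $n\|\mathcal B(x,z)\|^2$ is stochastically dominated by $\chi_n^2$. Taking $1/4$-nets on all pairs of supports of size $s$ gives $e^{O(n)}$ pairs of points. A union bound proves $\|\mathcal B(x,z)\|\le C\|x\|\|z\|$ for all $s$-sparse vectors. Sorting a general $x$ into blocks of size $s$ writes it as a sum of $s$-sparse vectors whose norms total at most $\|x\|_\circ$. This proves the first claim.

Let $k=\lceil Ks/p(1)\rceil$. For a fixed unit $x$,
$$\mathbb P(\|\mathcal B(x,x)\|\le2\theta)\le(2\sqrt e\,\theta)^n.$$
By the first claim, $x\mapsto\mathcal B(x,x)$ is $C$-Lipschitz on $k$-sparse unit vectors. These vectors have a $\theta/C$-net of size at most $e^{Cn}\theta^{-k}$, and $k=o(n)$. For a small constant $\theta$, it follows that w.h.p. $\|\mathcal B(x,x)\|\ge\theta\|x\|^2$ for all $k$-sparse $x$.

If $P(\beta)\le Ks$, write $\beta=x+z$, where $x$ contains the entries of magnitude above 1. Then $x$ is $k$-sparse and $\|z\|^2\le\|z\|_1\le k$. Hence
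$$sR(\beta)\ge\theta\|x\|^2-C\sqrt s\|x\|-Cs,$$
which gives the second claim. ∎

**Lemma 2.** *Plans have the following properties.*

*(a) If $v<w$ and $\mu=\int_v^wu(z)\sqrt{2z/\delta}\,dz$, then $Y(w)\le(\sqrt{Y(v)}-\mu)_+^2+w^2-v^2$.*

*(b) If $0\le\tilde u\le u$, replacing $(u,a)$ by $(\tilde u,\ a+\int(u-\tilde u)\sqrt{v/v_1}\,dv)$ does not increase $\mathsf R$.*

*(c) If $\pi$ is exact at $\delta$ and $0<\theta<1$, then $\mathcal V(\theta^2\delta)\le\mathsf C(\pi)-(1-\theta)\mathsf W(\pi)$. In particular, $\mathcal V$ is nondecreasing.*

*(d) If $\mathsf C(\pi)\le K$ and $\mathsf R(\pi)\le M/2$, increasing $a$ by at most $C_K\mathsf R(\pi)$ makes $\pi$ exact.*

*Proof.* The bound in (a), viewed as a function of $w$, is a supersolution of (3) with the same initial value.

The function $D=\sqrt Y$ satisfies $D'=v/D-u\sqrt{2v/\delta}$. In (b), comparison gives $\tilde D\ge D$, so $(\tilde D-D)'\le(u-\tilde u)\sqrt{2v/\delta}$. Integrating proves (b).

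For (c), the plan $(X,v_1,\theta u,\theta a)$ at $\theta^2\delta$ has the same trajectory and residual as $\pi$. Also $\phi(\theta u)\le\theta\phi(u)$.

For (d), the bound $\sqrt{Y_X}\ge M-v_0$ and (4) give
$$\mathsf R(\pi)\ge M-v_1-\sqrt{2v_1/\delta}\,\{v_1+K/p(1)\}.$$
Thus $v_1$ is bounded below by a positive constant. Increase $a$ by $\mathsf R(\pi)\sqrt{\delta/(2v_1)}$. ∎

**Proof of Theorem 1.** Exact plans exist: take $X=B$, $v_1=M$ and $a$ large. By Proposition 1, w.h.p. there is an interpolant $\tilde\beta$ with $P(\tilde\beta)\le Ks$. On the set $\{F\le F(\tilde\beta)\}$, the penalty is at most $Ks$ and the residual is bounded. Lemma 1 shows that this set is compact for every $\lambda$, so the minimum is attained. The same argument applies to the minimum in (i).

Proposition 1 gives the upper bound in (i). Proposition 2 and Lemma 2(d) give the lower bound.

For (ii), note that $F/s^2=R^2/4+(\lambda/s)P/s$. Proposition 1 gives the upper bound. Every minimizer has $F\le F(\beta^\star)=O(s^2)$, so Proposition 2 applies to it. This gives the lower bound and the assertion about the error. ∎

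Theorem 2 needs two more lemmas. Let $\Pi(x)=\int_0^xp(t)\,dt/t$. This function is increasing and concave, with $\Pi(x)\le x$ and $\Pi'(0+)=1$.

**Lemma 3.** *Let $\sigma=0$ and $0<\epsilon<1$.*

*(a) For an exact plan, put $\rho(v)^2=Y(v)/\{2\max(v,1)\}$ and $\Delta^2=\min_\pm\mathbb E(X\pm B)^2$. Then*
$$\rho(v_0)\ge\tfrac12\min(1,c_1)\Delta,\qquad
\mathsf W(\pi)\ge2(1-\epsilon)\delta\,\Pi\Big(\frac{\min\{\max_v\rho(v),\sqrt\epsilon\}}{2\sqrt\delta}\Big).$$

*(b) There is $c_\epsilon>0$, depending only on $\epsilon$ and $c_1$, such that $2(1-\epsilon)\delta\,\Pi(c_\epsilon/\sqrt\delta)\ge p(c_2)$ implies $\delta\ge\delta^\star$.*

*(c) If $2\delta\,\Pi(c_2/\sqrt\delta)<p(c_1)$, then $\delta\le\delta^\star$.*

*Proof.* (a) The first bound follows from
$$Y_X\ge\tfrac12\mathbb E(X-B)^2\,\mathbb E(X+B)^2\ge\tfrac12\Delta^2(v_0+M).$$
With $m=\min(v,1)$, equation (3) gives
$$\rho'=\frac m{2\rho}-u\sqrt{m/\delta}-\frac{\rho}{2v}\mathbf 1\{v>1\}.$$
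Wherever $\rho^2\le\epsilon$, we obtain
$$-\rho'\le u\sqrt{m/\delta}-\frac{(1-\epsilon)m}{2\rho}\le\min\Big\{\frac u{\sqrt\delta},\frac{u^2\rho}{2(1-\epsilon)\delta}\Big\}.$$
For $z=\rho/(2\sqrt\delta)$, this implies $-2(1-\epsilon)\delta z'\le\min(u,u^2z)$. Monotonicity and concavity of $p$ give $\phi(u)\ge\min(u,u^2z)\,p(z)/z$. Therefore, almost everywhere,
$$\phi(u)\ge-2(1-\epsilon)\delta\,\frac{d}{dv}\Pi\Big(\min\Big\{z,\frac{\sqrt\epsilon}{2\sqrt\delta}\Big\}\Big).$$
Exactness gives $a\ge2\delta z(v_1)\ge2\delta\,\Pi(z(v_1))$. Integrating from a maximizer of $\rho$ to $v_1$ and adding $a$ proves (a).

(b) Concavity gives $p(B)-p(|X|)\le p(B)(B-|X|)_+/B$. Hence
$$\mathbb Ep(B)-\mathbb Ep(|X|)\le p(c_2)\min(1,\Delta/c_1).$$
By (a) and concavity of $\Pi$, a suitable $c_\epsilon$ satisfies
$$\mathsf W(\pi)\ge2(1-\epsilon)\delta\,\Pi(c_\epsilon/\sqrt\delta)\min(1,\Delta/c_1).$$
Thus $\mathcal V(\delta)\ge\mathbb Ep(B)$, and monotonicity of $\mathcal V$ proves (b).

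(c) Take $X=0$ and $u=0$ on $[0,M]$. On $[M,v_1]$, with $v_1<\sqrt3M$, take $u^2=2\delta v/(3M^2-v^2)$. On this interval $Y=3M^2-v^2$. The function $t=1/u$ decreases from $\sqrt{M/\delta}$ and satisfies $u^2\le-2\delta t'/t$. Hence
$$\int\phi(u)\,dv\le2\delta\,\Pi(\sqrt{M/\delta}).$$
The value of $a$ needed for exactness tends to zero as $v_1\uparrow\sqrt3M$. So $\mathcal V(\delta)<p(c_1)\le\mathbb Ep(B)$. ∎

The next proof uses the inequality of Gordon (1988). Let $G$ have $n$ rows and independent $N(0,1/n)$ entries, let $\mathcal S$ be a closed set of unit vectors, and let $g$ be a standard normal vector. With probability at least $1-e^{-t^2/2}$,
$$\sqrt n\min_{z\in\mathcal S}\|Gz\|\ge\sqrt{n-1}-\mathbb E\sup_{z\in\mathcal S}\langle g,z\rangle-t.$$

**Lemma 4.** *If $\delta>\delta_{\rm loc}$, there are $c,\eta_0>0$ such that, w.h.p., every $h$ with $\|h\|\le\eta_0\sqrt s$ satisfies*
$$\max\big\{P(\beta^\star+h)-P(\beta^\star),\ \|r(\beta^\star+h)-r(\beta^\star)\|\big\}\ge c\sqrt s\|h\|.$$

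*Proof.* Let $\Sigma=I+\beta^\star\beta^{\star\top}/\|\beta^\star\|^2$ and $z=\Sigma^{1/2}h$. Then $\|h\|\le\|z\|\le\sqrt2\|h\|$ and $z_{\Gamma^c}=h_{\Gamma^c}$. Let $q_j=p'(\beta_j^\star)$ on $\Gamma$ and $q_j=0$ elsewhere. We have $q^\top\Sigma^{-1}q/s\to\delta_{\rm loc}$. Weak convexity gives
$$P(\beta^\star+h)-P(\beta^\star)\ge\|h_{\Gamma^c}\|_1+\langle q,h\rangle-\tfrac\kappa2\|h\|^2.$$
Fix $\delta'\in(\delta_{\rm loc},\delta)$. If $\|z_{\Gamma^c}\|_1>\sqrt{\delta's}\|z\|$, the right side is at least $c\sqrt s\|h\|$ for small $\eta_0$.

Otherwise $\|h\|_\circ\le C\|h\|$. A covariance calculation shows that $2\mathcal B(\beta^\star,h)=\sqrt2\|\beta^\star\|Gz$, with $G$ as above. Split the entries of $g_{\Gamma^c}$ at magnitude $\sqrt{2L}$ and use $\mathbb E(|g_1|-\sqrt{2L})_+^2\le e^{-L}$. This gives
$$\mathbb E\sup\{\langle g,z\rangle:\|z\|=1,\ \|z_{\Gamma^c}\|_1\le\sqrt{\delta's}\}\le\sqrt{2\delta'sL}+\sqrt{2s}.$$
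By Gordon's inequality, w.h.p. $\|Gz\|\ge(1-\sqrt{\delta'/\delta}-o(1))\|z\|$ on this cone. The remaining term satisfies $\|\mathcal B(h,h)\|\le C\eta_0\sqrt s\|h\|$ by Lemma 1. Taking $\eta_0$ small completes the proof. ∎

**Proof of Theorem 2.** Lemma 3(b) applies for large $\delta$ and Lemma 3(c) for small $\delta$. Hence $0<\delta^\star<\infty$.

Let $H=p'(B)-B\,\mathbb E\{Bp'(B)\}/(2M)$ and $X=B-\epsilon H$. As $\epsilon\downarrow0$,
$$\mathbb Ep(|X|)=\mathbb Ep(B)-\epsilon\delta_{\rm loc}+o(\epsilon),\qquad Y_X=2M\epsilon^2\delta_{\rm loc}+o(\epsilon^2).$$
With $v_1=v_0$, the plan is exact for some $a=\epsilon\sqrt{\delta\delta_{\rm loc}}+o(\epsilon)$. Its cost is below $\mathbb Ep(B)$ if $\delta<\delta_{\rm loc}$. Thus $\delta_{\rm loc}\le\delta^\star$.

(i) Suppose that $\|h\|\le\eta_0\sqrt s$ and $F(\beta^\star+h)\le F(\beta^\star)$. If the first term in Lemma 4 is the larger one, then $c\lambda\sqrt s\|h\|\le\sigma_n^2/4$. Otherwise, use
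$$P(\beta^\star)-P(\beta)\le\sqrt s\operatorname{dist}(\beta)\tag{5}$$
to obtain $c\sqrt s\|h\|\le2\sigma_n+2(\lambda\sqrt s\|h\|)^{1/2}$. Since $2\sigma_n\le\tau$, both cases give
$$\|h\|\le C\tau/\sqrt s.\tag{6}$$
If $\tau/s$ is small, a minimizer of $F$ over the ball $\|h\|\le\eta_0\sqrt s$ is therefore interior. This proves (i).

(ii) We first show that any sequence of exact plans with $\limsup\mathsf C\le\mathbb Ep(B)$ has $\mathsf E\to0$. Choose $\theta<1$ with $\theta^2\delta>\delta^\star$. Lemma 2(c) gives $\mathsf W\to0$. Lemma 3(a) then gives $\max\rho\to0$ and $\Delta\to0$. In particular, $v_0\to M$ and $|\mathbb EXB|\to M$.

Let $w=\min(1,v_1-v_0)$. On $[v_0,v_0+w]$, the trajectory $Y$ tends uniformly to zero, and $\int u$ stays bounded by (4). Integrating (3) over this interval gives $2v_0w\to0$. Hence $v_1\to M$ and $\mathsf E\to0$.

Now $F(\hat\beta)\le F(\beta^\star)$ implies
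$$P(\hat\beta)\le P(\beta^\star)+\tau/4,\qquad R(\hat\beta)^2\le(\tau/s)^2+4c_2\tau/s.$$
If $\tau/s$ is small enough, Proposition 2, Lemma 2(d) and the preceding claim give $\operatorname{dist}(\hat\beta)\le\eta_0\sqrt s$. Since $F$ is even, (6) applies.

When $\varepsilon=0$, the same argument places every interpolant with $P\le P(\beta^\star)$ within $\eta_0\sqrt s$ of $\pm\beta^\star$. Lemma 4 forces it to equal $\pm\beta^\star$.

(iii) Here $\mathcal V(\delta)<\mathbb Ep(B)$. So w.h.p. some interpolant $\tilde\beta$ has $P(\tilde\beta)\le P(\beta^\star)-cs$. For every $\lambda$, the inequality $F(\hat\beta)\le F(\tilde\beta)$ gives $P(\hat\beta)\le P(\tilde\beta)$. Apply (5). ∎

## Appendix B. Proofs of Propositions 1 and 2

The next lemma removes a small residual. Its linear step is a form of the Gaussian quotient property (Wojtaszczyk, 2010), which we prove in the form needed.

**Lemma 5.** *Let $\beta$ vanish on $T_0$ and be independent of all design entries with an index in $T_0$. Suppose that $\|\beta\|\ge\sqrt s/K$ w.h.p. There are $c,C>0$, depending only on $K$ and $\delta$, such that the following holds w.h.p. If $R(\beta)\le c$, then $r(\beta+h)=0$ for some $h$ supported on $T_0$ with $\|h\|_1\le CsR(\beta)$.*

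*Proof.* On $\mathbb R^{T_0}$ we have $2\mathcal B(\beta,\cdot)=\sqrt2\|\beta\|G$, where $G$ has independent $N(0,1/n)$ entries. Let $\mathcal K$ be the convex hull of the $s$-sparse unit vectors. By the net argument of Lemma 1, the support function of $G\mathcal K$ is $C$-Lipschitz w.h.p.

For a fixed unit vector $z$, each entry of $G^\top z$ exceeds $\sqrt{L/n}$ with probability at least $e^{-2L/3}$. By Chernoff's bound, at least $s$ entries do so, except with probability $\exp(-se^{L/3}/40)$. On that event the support function at $z$ is at least $\sqrt{sL/n}$. Since $se^{L/3}/n\to\infty$, a union bound over a net of small constant mesh shows that $G\mathcal K$ contains a centered ball of constant radius.

On $\mathcal K$ we have $\|\cdot\|_\circ\le2$. Thus each $z\in\mathbb R^n$ has a preimage $Q(z)$ with
$$2\mathcal B(\beta,Q(z))=z,\qquad\|Q(z)\|_\circ\le C_1\|z\|/\sqrt s.$$
Set $h_0=0$, $r_k=r(\beta+h_k)$ and $h_{k+1}=h_k-Q(r_k)$. Then $r_{k+1}=-\mathcal B(h_k+h_{k+1},Q(r_k))$. If $R(\beta)$ is small, Lemma 1 and induction give
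$$\|r_k\|\le2^{-k}\|r_0\|,\qquad\|h_k\|_\circ\le2C_1\|r_0\|/\sqrt s.$$
The sequence $h_k$ converges, and its limit has the required properties. ∎

**Proof of Proposition 1.** First extend the plan to $[v_1,v_1+\theta]$ with $u=a/\theta$, and then set $a=0$. By (4), the cost does not increase. By Lemma 2(a), the squared residual increases by at most $2v_1\theta+\theta^2$. Next approximate $u$ uniformly from above by a positive step function. This does not increase the residual, and it changes the cost arbitrarily little. It therefore suffices to realize plans with $a=0$ and a positive step function $u$.

Run Algorithm 1 on a fine partition, with $u=u_j$ on the $j$th interval. A starting vector exists: take $s$ independent copies of $(B,X)$, match their first coordinates to the entries of $\beta^\star_\Gamma$ by rank, and use the law of large numbers. Gaussian concentration gives $R(x)^2\to Y_X$.

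Put $\Delta_j=w_j-w_{j-1}$, and let $h$ be the vector added at stage $j$. Then $\|h\|^2/s\to\Delta_j$ and $P(h)/s\to\phi(u_j)\Delta_j$.

Condition on the previous stages. The vectors $2\mathcal B(\beta,e_l)$, $l\in T_j$, are independent $N(0,2\|\beta\|^2I_n/n)$. For $k\asymp s$, the $k$ smallest of $|T_j|$ standard normals have sum $-(1+o_{\mathbb P}(1))k\sqrt{2L}$. Hence
$$s^{-1}\langle2\mathcal B(\beta,h),f(\beta)\rangle\to-u_j\Delta_j\sqrt{2w_{j-1}/\delta}.$$
The selection is independent of the components orthogonal to $f(\beta)$, and of the design entries in $T_j\times T_j$. These contribute $2w_{j-1}\Delta_j$ and $\Delta_j^2$ to the squared normalized residual. The limits in probability $R_j$ of the normalized residuals therefore satisfy
$$R_j^2=\big(R_{j-1}-u_j\Delta_j\sqrt{2w_{j-1}/\delta}\big)^2+w_j^2-w_{j-1}^2.$$

This is Euler's scheme for (3), with perturbations $O(\Delta_j^2)$. Its linear interpolations are uniformly bounded and Lipschitz. By the Arzelà–Ascoli theorem and uniqueness, they converge to $Y$ as the mesh tends to zero. This proves the first assertion.

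An exact plan has $v_1>0$, and our approximations do not decrease $v_1$. Apply the first assertion with a sufficiently small tolerance, followed by Lemma 5 and $P(h)\le\|h\|_1$. ∎

**Proof of Proposition 2.** All $o(1)$ terms below are uniform in $\beta$.

*Step 1: discretization.* By Lemma 1, we may assume $\|\beta\|_\circ^2\le K_1s$. Round each entry toward zero onto
$$\mathcal G=\{0\}\cup\{\pm(s/d)^2(1+\theta)^i:i=0,1,\dots\}.$$
The rounding error has $\|\cdot\|_\circ$ norm at most $(\theta\sqrt{K_1}+o(1))\sqrt s$. The penalty does not increase. The quantities $R(\beta)$, $\|\beta\|^2/s$ and $\langle\beta,\beta^\star\rangle/s$ change by $O(\theta)$. We fix a small $\theta$ and consider only grid vectors with $\|\beta\|^2\le K_1s$ and $P(\beta)\le Ks$.

We have $\sum_{t\in\mathcal G}e^{-t^2}\le CL$. So the number of these vectors with exactly $k$ nonzero entries outside $\Gamma$ is at most
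$$\binom dke^{K_1s}(CL)^{k+s}\le\exp\{kL+C(k+s)\ln L\}.\tag{7}$$

*Step 2: bounds for initial segments.* Fix a grid vector. Let $t_1\ge\dots\ge t_m>0$ be its nonzero magnitudes outside $\Gamma$, with ties ordered by index. Let $\beta^{(j)}$ retain $\beta_\Gamma$ and the first $j$ of these entries. Put
$$w_j=\|\beta^{(j)}\|^2/s,\qquad\nu_j=(w_j^2-w_{j-1}^2)^{1/2},\qquad R_j=R(\beta^{(j)}).$$
The matrices $\beta^{(j)}\beta^{(j)\top}-\beta^{(j-1)}\beta^{(j-1)\top}$ have Frobenius norms $s\nu_j$. Their supports are disjoint from each other and from $\Gamma\times\Gamma$. Hence
$$r(\beta^{(j)})-r(\beta^{(j-1)})=s\nu_jg_j/\sqrt n,$$
where the $g_j$ are independent standard normal vectors, independent of $r(\beta^{(0)})$.

Let $z_j=-\langle g_j,f(\beta^{(j-1)})\rangle$ and $q_j=\|g_j\|^2-z_j^2$. The $z_j$ are independent $N(0,1)$, the $q_j$ are independent $\chi^2_{n-1}$, and
$$R_j^2=(R_{j-1}-\nu_jz_j/\sqrt n)^2+\nu_j^2q_j/n.\tag{8}$$

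Put $\zeta_j=(\sqrt n-\sqrt{q_j})_+$. We have $\mathbb Ee^{(1-1/L)z_j^2/2}=\sqrt L$, and Gaussian concentration gives $\mathbb Ee^{\zeta_j^2/4}\le C$. The first $k$ pairs $(z_j,q_j)$ depend on $\beta$ only through $\beta^{(k)}$, which is counted in (7). Chernoff's bound and a union bound therefore give, w.h.p. for all grid vectors and all $k\le m$,
$$\sum_{j\le k}z_j^2\le2kL+C(k+s)\ln L,\qquad\sum_{j\le k}\zeta_j^2\le4kL+C(k+s)\ln L.$$

Let $k_0=\lceil s/\sqrt L\rceil$, so that $k_0=o(s)$, and let $\xi_j=\delta s(z_j)_+^2/n$. For a deterministic sequence $\gamma_n\ge1$ tending to 1, these bounds imply
$$\sum_{j\le k}\xi_j\le\gamma_n\max(k,k_0),\qquad\sum_{j\le k}(1-q_j/n)_+\le Ck\sqrt{k_0/s}.\tag{9}$$
The second inequality uses $(1-q_j/n)_+\le2\zeta_j/\sqrt n$ and Cauchy–Schwarz.

*Step 3: the plan and its residual.* Let $I$ be uniform on $\Gamma$, coupled with $B$ so that $\mathbb E(B-\beta_I^\star)^2\to0$. Take $X=\beta_I$, $v_1=w_m$, $a=0$ and
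$$u(v)=\nu_j^{-1}\sqrt{2v\xi_j/s}\qquad(w_{j-1}<v\le w_j).$$
Then $v_1=\|\beta\|^2/s$ and $\mathbb EXB=\langle\beta,\beta^\star\rangle/s+o(1)$. By (7), there are $e^{o(n)}$ choices of $\beta^{(0)}$. Gaussian concentration thus gives $R_0^2=Y_X+o(1)$ for all of them, w.h.p.

On the $j$th interval, which has length $t_j^2/s$,
$$\int u^2\,dv=\xi_j/s,\qquad\int u\sqrt{2v/\delta}\,dv=\nu_j(z_j)_+/\sqrt n.$$
For $\mu\ge0$, the map $y\mapsto(\sqrt y-\mu)_+^2$ is nondecreasing and 1-Lipschitz. Comparing Lemma 2(a) with (8) at each step gives
$$Y(v_1)\le R_m^2+o(1)+\sum_j\nu_j^2(1-q_j/n)_+.$$
Here $\nu_j^2\le2K_1t_j^2/s$, and $t_j$ is nonincreasing. Summation by parts and (9) bound the last sum by $C\sqrt{k_0/s}$. Thus $\mathsf R(\pi)\le R(\beta)+o(1)$.

*Step 4: the cost.* By $\phi(u)\le u$ and Cauchy–Schwarz, the intervals with $j\le k_0$ cost at most $\sqrt{K_1\gamma_nk_0/s}=o(1)$.

For the other intervals, put $\omega(t)=p(t)-tp'(t)/2$. By concavity, $\omega$ is nondecreasing and $0\le\omega\le p$. Concavity also gives
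$$p(x)\le p(t)+p'(t)(x-t)\le\omega(t)+\frac{p'(t)}{2t}x^2.$$
Set $x=1/u$ and $t=t_j$, multiply by $u^2$, and integrate. The result is
$$s\int_{w_{j-1}}^{w_j}\phi(u)\,dv\le p(t_j)+(\xi_j-1)\omega(t_j).$$

By (9), the $k$th partial sum of $\xi_j\mathbf 1\{j>k_0\}$ is at most $\gamma_nk$ for every $k$. Since $\omega(t_j)$ is nonincreasing in $j$, summation by parts yields
$$\sum_{j>k_0}(\xi_j-1)\omega(t_j)\le(\gamma_n-1)\sum_j\omega(t_j)+\sum_{j\le k_0}\omega(t_j)\le(\gamma_n-1)Ks+\sqrt{k_0K_1s}.$$
The right side is $o(s)$. Therefore $\mathsf C(\pi)\le P(\beta)/s+o(1)$. ∎

## Appendix C. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** (i) Here $\phi(u)=u$. Put $\alpha=|\mathbb EXB|$ and
$$\varrho(\alpha,v)=\Big(\frac{v^2-2\alpha^2+M^2}{2v}\Big)^{1/2}.$$
By Lemma 2(b), every exact plan satisfies
$$a+\int u\sqrt{v/v_1}\,dv\ge\sqrt\delta\,\varrho(\alpha,v_1).\tag{10}$$
Equality is attainable with $u=0$. Hence $\mathcal V(\delta)=\inf\{\mathbb E|X|+\sqrt\delta\,\varrho(\alpha,v)\}$, which gives the formula for $\delta^\star$.

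Let $m=(\mathbb EB)^2/M$. Taking $X=0$ and $v=M$ gives $\delta^\star\ge m$. Also $\delta^\star\ge\delta_{\rm loc}=1-m/2$. Together these give $\delta^\star\ge2/3$.

For the upper bound, rescale so that $M=1$ and replace $X$ by $|X|$. Write $v=w^2$, $\mathbb EB=\sin\theta_1$ and $\mathbb EX=w\sin\theta_2$, with both angles in $[0,\pi/2]$. Cauchy–Schwarz for the covariance gives $\alpha\le w\cos(\theta_1-\theta_2)$. Therefore
$$\varrho^2\ge\frac{(1-w^2)^2}{2w^2}+\sin^2(\theta_1-\theta_2)\ge(1-w)_+^2+\sin^2(\theta_1-\theta_2).$$
The sine addition formula and Cauchy–Schwarz now give
$$\mathbb EB-\mathbb EX\le(1-w)_+\sin\theta_2+|\sin(\theta_1-\theta_2)|\cos\theta_2\le\varrho.$$
Thus $\delta^\star\le1$.

If $B\equiv1$, taking $X=\alpha$ in this inequality shows that $\varrho(\alpha,v)\ge(1-\alpha)_+$. Every exact plan then has
$$\mathsf C(\pi)\ge\alpha+\sqrt\delta\,\varrho(\alpha,v_1)\ge\alpha+\sqrt\delta(1-\alpha)_+.\tag{11}$$
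The choices $(X,v_1)=(0,1)$ and $(1,1)$ show that $\mathcal V(\delta)=\min(1,\sqrt\delta)$.

(ii) Compare $\hat\beta$ with an interpolant of minimum penalty. Theorem 1(i) and $\lambda=o(s)$ give
$$\|\hat\beta\|_1/s\le\sqrt\delta+o_{\mathbb P}(1),\qquad R(\hat\beta)=o_{\mathbb P}(1).\tag{12}$$
Proposition 2 and Lemma 2(d) provide exact plans of cost at most $\sqrt\delta+o_{\mathbb P}(1)$ that match the norm and overlap of $\hat\beta$. By (11), $\alpha\to0$ and $\varrho(\alpha,v_1)\to1$. This forces $v_1\to1$ and proves the first two limits.

For the third, let $\psi(t)=t^2/(1+t)$ and $0<\epsilon<1-\sqrt\delta$. The penalty $p_\epsilon(t)=t-\epsilon\psi(t)$ satisfies Assumption 1, with $\phi_\epsilon(u)=u-\epsilon u/(1+u)$. Inequality (10) does not depend on the penalty. Hence every exact plan has
$$\mathsf C_\epsilon\ge(1-\epsilon)\alpha+\sqrt\delta\,\varrho(\alpha,v_1)+\int\Big\{(1-\sqrt{v/v_1})u-\frac{\epsilon u}{1+u}\Big\}dv.$$
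The first two terms total at least $\sqrt\delta$. The integrand is at least $-\epsilon$, and it is nonnegative outside an interval of length $2\epsilon v_1$.

Moreover, $\mathsf C_\epsilon\ge(1-\epsilon)\sqrt\delta\,\varrho\ge\delta\varrho$ and $\varrho^2\ge(v_1-1)^2/(2v_1)$. So $\mathsf C_\epsilon\le1$ implies $v_1\le C$, uniformly in $\epsilon$. It follows that every exact plan has $\mathsf C_\epsilon\ge\sqrt\delta-C\epsilon^2$.

Apply Proposition 2 and Lemma 2(d) to $\hat\beta$ with the penalty $p_\epsilon$. Together with (12), they give
$$\frac1s\sum_j\psi(|\hat\beta_j|)\le C\epsilon+o_{\mathbb P}(1).$$
Let $\epsilon\downarrow0$ and use $t^2\le(1+T)\psi(t)$ for $t\le T$. ∎

**Proof of Theorem 4.** (i) For MCP,
$$\phi(u)=\frac{\min(u,\kappa)^2}{2\kappa}+(u-\kappa)_+\le\frac{u^2}{2\kappa}.$$
By Lemma 2(b), we may restrict to $u\le\kappa$, where equality holds. Replacing $\phi$ by $u^2/(2\kappa)$ for all $u$ therefore leaves the infimum unchanged. The least $a$ that makes a plan exact is
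$$\sqrt{\frac{\delta Y(v_1)}{2v_1}}=\inf_{\gamma>0}\Big\{\frac{\delta\gamma}{2\kappa}Y(v_1)+\frac\kappa{4v_1\gamma}\Big\}.$$
Fix $\gamma$, and put $k(v)=\gamma/\{1+\gamma(v_1^2-v^2)\}$ and $H=kY+\ln(\gamma/k)$. Equation (3) gives
$$H'=\big(u/\sqrt\delta-k\sqrt{2vY}\big)^2-u^2/\delta.$$
Hence $\delta^{-1}\int u^2\,dv+\gamma Y(v_1)\ge H(v_0)$. Equality holds for the continuous control $u=k\sqrt{2\delta vY}$. Substituting the value of $H(v_0)$ proves (i).

(ii) Since $p$ is not linear, there is $u_0>0$ with $\phi(u_0)<u_0$. At $\delta=1$, take $X=0$, with $u=0$ on $[0,1]$ and $u=u_0$ on $(1,1+\theta]$. Then $Y(1)=2$ and $Y'(1+)=2-4u_0$. The plan is exact for
$$a=\sqrt{\frac{Y(1+\theta)}{2(1+\theta)}}=1-u_0\theta+o(\theta).$$
Its cost is $1-\{u_0-\phi(u_0)\}\theta+o(\theta)$, which is below $p(1)=1$ for small $\theta$. Multiplying $u$ and $a$ by $\sqrt\delta$ gives an exact plan at any $\delta$. By continuity, its cost remains below 1 for some $\delta>1$.

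(iii) Put $\delta=A/\ln\kappa$, and fix $c>0$. If $p_1$ is bounded, then for $i=1,2$,
$$\kappa\,\Pi(c/\sqrt\delta)\sim p_1(\infty)\ln\kappa,\qquad\kappa\,p(c_i)\to p_1(\infty).$$
For LOG, these quantities are asymptotic to $\tfrac12(\ln\kappa)^2$ and $\ln\kappa$, respectively. Thus $2\delta\,\Pi(c/\sqrt\delta)/p(c_i)$ tends to $2A$ for the bounded shapes and to $A$ for LOG. Lemma 3(b) and (c), with $\epsilon$ arbitrarily small, give both claims. ∎
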